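# A short proof of change point consistency for high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Liu, Zhang & Liu (2023) estimate multiple change points in a high-dimensional generalized linear model by dynamic programming over Lasso fits. Their main theorem covers the number of change points, their locations, the segment coefficients, and the de-biased Lasso. We prove all four conclusions from standard concentration inequalities. The proof uses one oracle inequality, valid however many change points an interval contains, and one comparison of partitions in place of the usual case analysis. It allows the sparsity and the number of change points to grow, and it sharpens the rate for each location. The theorem as printed is false. We give counterexamples, prove a corrected statement, and list the differences.

## 1. INTRODUCTION

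When many observations are ordered by time or by a covariate, one regression model rarely describes them all. A simple alternative lets the coefficients jump at unknown positions. We consider independent observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ from the generalized linear model (GLM)

$$g\{\mathbb E(Y_i\mid X_i)\}=X_i^\top\beta_j\quad\text{for } i/n\in T_j:=(\tilde\tau_{j-1},\tilde\tau_j], \tag{1}$$

where $0=\tilde\tau_0<\dots<\tilde\tau_{\tilde k+1}=1$. The number $\tilde k$, the locations $\tilde\tau$ and the sparse vectors $\beta_j$ are unknown. Our subject is Theorem 1 of Wang, Liu, Zhang & Liu (2023), henceforth WLZL.

Most of the earlier theory concerns linear models. Leonardi & Bühlmann (2016) analyzed penalized partitioning with Lasso fits, and WLZL adapted their argument. Rinaldo et al. (2021) obtained faster localization, with a penalty proportional to the number of change points. Further results are due to Li, Wang & Rinaldo (2023), Qian, Wang & Zou (2023) and Xu et al. (2024). For general losses, Lemma 1 of Qian et al. (2024) gives localization with constants free of $\tilde k$. It is proved by a case analysis, and it assumes bounds on the fitted losses that must then be verified for each model.

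GLMs pose an extra difficulty. On an interval containing change points, the population least squares coefficient is an average of the $\beta_j$, and is therefore sparse. Lemma 4 of WLZL uses this identity, but it fails for the logistic loss. Our proof has the following features.

- We never introduce the population minimizer of a mixed interval. Averaging one inequality over the true segments gives an oracle inequality centred at any true coefficient vector.
- We keep the estimated change points that are already accurate and insert the true ones between them. A single inequality then excludes missed and spurious points and bounds every location error.
- We need no empirical compatibility condition, no peeling, and no previously proved result on the Lasso or on change points. The proof in WLZL uses five lemmas, a cited oracle inequality and three cases.

Several ingredients are borrowed. Localizing the Lasso by convexity follows van de Geer (2008) and Bühlmann & van de Geer (2011). The de-biasing expansion is that of van de Geer et al. (2014). Comparison with a partly corrected partition is standard; see Fearnhead & Rigaill (2019) and Zheng, Eckley & Fearnhead (2022). Our jump size and Assumption H are close to the signal and Condition 1(c) of Qian et al. (2024). What we add is the averaging step, the choice of comparison partition, and a perturbation bound for the sum of the location errors.

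Section 2 defines the estimator. Section 3 states the theorem and compares it with the printed version, and Section 4 concludes. The proofs and counterexamples are in the Appendix.

## 2. METHODOLOGY

### 2.1. Notation

The $X_i$ are i.i.d. with $\Sigma=\mathbb EX_1X_1^\top$, and the observations within each $T_j$ are identically distributed. Let $S$ be the union of the supports of the $\beta_j$, and put $s=\max(\#S,1)$ and $B=\max_j\|\beta_j\|_1$.

Intervals $I=(u,v]$ have endpoints in $\{0,1/n,\dots,1\}$ and length $|I|=v-u$. We write $i\in I$ for $i/n\in I$, and set

$$\hat\Sigma_I=\frac1n\sum_{i\in I}X_iX_i^\top,\qquad \|v\|_I^2=v^\top\hat\Sigma_Iv,\qquad \|v\|_\Sigma^2=v^\top\Sigma v.$$

For matrices, $\|\cdot\|_\infty$ is the largest absolute entry.

### 2.2. The Estimator

Let $\rho(u,y)$ be a loss, with dots denoting derivatives in $u$. Define

$$L_I(\beta)=\frac1n\sum_{i\in I}\rho(X_i^\top\beta,Y_i),\qquad \mu_I=\lambda\sqrt{|I|},\qquad F_I(\beta)=L_I(\beta)+\mu_I\|\beta\|_1.$$

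Let $\hat\beta_I$ be any minimizer of $F_I$. The estimator $\hat\tau$, with segments $\hat I_1,\dots,\hat I_{\hat k+1}$, is any partition of $(0,1]$ minimizing

$$\sum_I\{L_I(\hat\beta_I)+\gamma\}. \tag{2}$$

WLZL use a minimum length $\delta$ in their proofs and simulations, but do not impose it in their displayed criterion. We cover both readings.

- The *unrestricted search* admits all intervals. We assume $\min_j|T_j|\ge\delta$.
- The *restricted search* admits intervals with $|I|\ge\delta$. As in Leonardi & Bühlmann (2016), we assume $\min_j|T_j|\ge\delta+c^*\sqrt\delta\lambda$, with $c^*$ as in Theorem 1.

For inference on coordinate $\ell$ of $\beta_j$, let $I=\hat I_j$ and let $\vartheta^\top$ be row $\ell$ of an approximate inverse of $\nabla^2L_I(\hat\beta_I)/|I|$. Put

$$\tilde\beta_{j,\ell}=\hat\beta_{I,\ell}-\frac{\vartheta^\top\nabla L_I(\hat\beta_I)}{|I|},\qquad \hat\sigma^2=\frac1{n|I|}\sum_{i\in I}\{\vartheta^\top X_i\,\dot\rho(X_i^\top\hat\beta_I,Y_i)\}^2.$$

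Dividing segment sums by $n$ instead of $n|I|$, as WLZL do, gives the same studentized statistic.

## 3. THEORETICAL PROPERTIES

The excess risk on the $j$th segment is

$$\mathcal E_j(\beta)=\mathbb E\{\rho(X_i^\top\beta,Y_i)-\rho(X_i^\top\beta_j,Y_i)\},\qquad i\in T_j.$$

The size of the $j$th jump is $\kappa_j=\max\{\mathcal E_j(\beta_{j+1}),\mathcal E_{j+1}(\beta_j)\}$. We put $\kappa=\min_{1\le j\le\tilde k}\kappa_j$, with $\kappa=\infty$ if $\tilde k=0$.

### 3.1. Basic Assumptions

**Assumption A** (loss)**.** The function $\rho(\cdot,y)$ is convex and 1-Lipschitz.

**Assumption B** (design)**.** $\|X_i\|_\infty\le K_X$.

**Assumption C** (margin)**.** $\mathcal E_j(\beta_j+v)\ge C_0\|v\|_\Sigma^2$ whenever $\|v\|_1\le R:=\eta/K_X$.

**Assumption D** (compatibility)**.** $\phi_*^2\|v_S\|_1^2\le s\|v\|_\Sigma^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

**Assumption E** (parameters)**.** $\|\beta_j\|_\infty\le M_*$ and $\|\beta_{j+1}-\beta_j\|_1\ge m_*s$.

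These follow from Assumptions A–E of WLZL, with D read for $\Sigma$ as in their Lemma 2. By convexity, $\mathcal E_j(\beta_j+v)\ge\mathcal E_j(\beta_j+tv)/t$ for $0<t\le1$. Hence, for every $v$,

$$\mathcal E_j(\beta_j+v)\ge C_0\min(1,R/\|v\|_1)\,\|v\|_\Sigma^2. \tag{3}$$

Together with D and E, this gives

$$\kappa\ge C_0\phi_*^2m_*\min(m_*s,R). \tag{4}$$

**Assumption F** (tuning)**.** With $Q$ from Assumption H and $A,c,d_*$ from Theorem 1:

- (F1) $\lambda\sqrt\delta\ge8A\sqrt{\log(np)/n}$;
- (F2) $\gamma>3d_*s\lambda^2$;
- (F3) $\gamma\le\delta\kappa/(16Q)$;
- (F4) $s\lambda\le c\,\delta\min(\kappa,1)$.

**Assumption G** (smoothness and de-biasing)**.** For $i\in T_j$, let $g_i=X_i\dot\rho(X_i^\top\beta_j,Y_i)$, $\Omega=\mathbb Eg_ig_i^\top$ and $\sigma^2=\vartheta^\top\Omega\vartheta$.

- (G1) $\ddot\rho$ exists. Within a fixed distance of the values $X_i^\top\beta_j$, it is bounded and Lipschitz, uniformly in $i,j,y$.
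- (G2) $\big\||I|^{-1}\nabla^2L_I(\hat\beta_I)\vartheta-\mathbf e_\ell\big\|_\infty=O_P(\lambda_*)$, where $I=\hat I_j$ and $\mathbf e_\ell$ is the $\ell$th unit vector.
- (G3) $\max_i|\vartheta^\top X_i|=O_P(1)$ and $\|\vartheta\|_1=O_P(\sqrt s)$.
- (G4) $\big\|(n|T_j|)^{-1}\sum_{i\in T_j}g_ig_i^\top-\Omega\big\|_\infty=O_P(\lambda)$ and $1/\sigma=O_P(1)$.
- (G5) $Z:=(n|T_j|)^{-1/2}\sum_{i\in T_j}\vartheta^\top g_i/\sigma$ converges in law to $N(0,1)$.
- (G6) $\sqrt n\,s\lambda(\lambda_*+\lambda/\sqrt\delta)\to0$.

**Assumption H** (comparability)**.** There is $Q\ge1$ such that $\mathcal E_l(\beta_j)\le Q\{\mathcal E_l(\beta)+\mathcal E_j(\beta)\}$ for all $j,l,\beta$.

Assumption H is automatic for likelihood losses with bounded linear predictors. For logistic regression it follows from A–E alone. Both facts are proved in the Appendix.

### 3.2. Main Result

Let $\omega=1$ for the restricted search and $\omega=\max(1,2B/R)$ for the unrestricted search.

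**Theorem 1.** *Fix any $C_1,c^*>0$ and let $d_*=10^6Q^2\omega/(C_0\phi_*^2)$. There are $A,c>0$, depending only on $C_1,c^*,\omega$ and the constants in A–E, G1 and H, such that the following holds. Under Assumptions A–F, G1 and H, with probability at least $1-7(np)^{-C_1}$:*

*(i) $\hat k=\tilde k$;*

*(ii) $\|\hat\tau-\tilde\tau\|_1\le c^*\sqrt\delta\lambda$, and $|\hat\tau_j-\tilde\tau_j|\le d_*s\lambda^2/\kappa_j$ for $1\le j\le\tilde k$;*

*(iii)*
$$\sum_{j=1}^{\tilde k+1}\Big\{\big|L_{\hat I_j}(\hat\beta_{\hat I_j})-L_{\hat I_j}(\beta_j)\big|+\lambda|\hat I_j|^{1/2}\|\hat\beta_{\hat I_j}-\beta_j\|_1\Big\}\le(\tilde k+1)d_*s\lambda^2.$$

*If G2–G6 also hold for a given $j$ and $\ell$, and the constants stay fixed as $n\to\infty$, then*

*(iv) $(n|\hat I_j|)^{1/2}(\tilde\beta_{j,\ell}-\beta_{j,\ell})/\hat\sigma=-Z+o_P(1)$, which converges in law to $N(0,1)$.*

Since $c^*$ is arbitrary, it may be the constant in WLZL. Result (iii) implies their bound, whose weight is $|\hat I_j|\le|\hat I_j|^{1/2}$. For fixed $\delta$ and the smallest permitted $\lambda$, each location error is $O(s\log(np)/n)$, compared with their $O(\sqrt{\log(p)/n})$.

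### 3.3. Relation to the Printed Statement

Three changes repair assertions that are false.

1. The printed failure probability is $7\exp(-C_1n^2/\log p)$. No estimator attains it (Example 1).
2. The printed F3 allows $\gamma$ up to about $\delta m_*^2\phi_*^2s/8$, which can suppress every change point (Example 2). By (4), our F3 permits the same range up to the factor $C_0/(2Q)$ whenever $m_*s\le R$.
3. For general losses, no such factor depending only on A–E suffices (Example 3). This is why Assumption H appears.

The remaining changes concern rates. We do not claim that they are necessary.

4. We write $\log(np)$ for $\log p$. The two have the same order when $p$ is at least a power of $n$.
5. Condition G6 makes explicit a rate used in WLZL's proof. That proof takes $\lambda_*=O(\lambda)$ and $\lambda^2=O(\log(p)/n)$. In that case G6 follows from their assumption $s=o(\sqrt n/\log p)$.
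6. The printed F4 compares $\lambda\delta$ times the signal with a Lasso error of order $s\log(p)/n$. We use the order $s\lambda^2$, as in their (A5). For the smallest permitted $\lambda$, our F4 asks that $s\delta^{-3/2}\sqrt{\log(np)/n}$ be small. This is the growth condition they give for consistency after their (19).

Results (i) and (iii), the second bound in (ii), and $\|\hat\tau-\tilde\tau\|_\infty\le c^*\sqrt\delta\lambda$ need only $s\lambda\le c\sqrt\delta\min(\kappa,1)$ in place of F4. In that wider range we do not obtain the $\ell_1$ bound in (ii). The argument in WLZL treats one location at a time and does not address the sum.

## 4. SUMMARY

We have proved a corrected form of the main theorem of WLZL from a deviation bound, an oracle inequality and a comparison of partitions. The comparison uses only upper and lower bounds on the fitted loss, and their constants need not match. This is what removes the need to study the population minimizer on mixed intervals. We have not considered the binary segmentation and screening algorithms of WLZL.

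## APPENDIX

### Notation

Centre the loss at the truth by setting

$$D_I(\beta)=L_I(\beta)-\sum_lL_{I\cap T_l}(\beta_l),\qquad \bar D_I(\beta)=\mathbb ED_I(\beta)=\sum_l|I\cap T_l|\,\mathcal E_l(\beta)\ge0.$$

Replacing $L_I$ by $D_I$ in (2) does not change its minimizers. Put

$$a=\frac{18\,\omega s\lambda^2}{C_0\phi_*^2},\qquad U_{Ij}=\bar D_I(\beta_j)+a,\qquad \theta=\frac{\sqrt\delta}{8Q}.$$

Then $d_*s\lambda^2\ge50000Q^2a$, so F2 gives $\gamma\ge500Qa$. The letter $C$ denotes constants that do not depend on $A$ or $c$. We take $A\ge1$ large and $c\le1$ small.

We use three standard inequalities for $N$ independent observations (Boucheron, Lugosi & Massart, 2013; Bühlmann & van de Geer, 2011, Chapter 14).

- *Bounded differences.* If changing one observation changes $f$ by at most $b$, then $\mathbb P(f-\mathbb Ef>b\sqrt{Nt/2})\le e^{-t}$.
- *Bernstein.* A sum of centred terms bounded by $b$, with total variance at most $w$, exceeds $\sqrt{2wt}+bt$ in absolute value with probability at most $2e^{-t}$.
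- *Symmetrization and contraction.* Suppose $\varphi_i$ depends only on observation $i$, is 1-Lipschitz and vanishes at zero. Under Assumption B,
$$\mathbb E\sup_{\|v\|_1\le r}\Big|\sum_i\{\varphi_i(X_i^\top v)-\mathbb E\varphi_i(X_i^\top v)\}\Big|\le4rK_X\sqrt{2N\log(2p)}.$$

### Useful Lemmas

Lemma 1 supplies the event on which we work. Lemma 2 bounds the fitted loss on every admitted interval.

**Lemma 1.** *With probability at least $1-7(np)^{-C_1}$, for all $I$ and $j$,*

$$|D_I(\beta)-\bar D_I(\beta)|\le\theta U_{Ij}\quad\text{whenever }\mu_I\|\beta-\beta_j\|_1\le5U_{Ij}, \tag{A1}$$

$$\big\|\hat\Sigma_I-|I|\Sigma\big\|_\infty\le\theta\mu_I,\qquad\|\nabla L_{T_j}(\beta_j)\|_\infty\le\theta\mu_{T_j}. \tag{A2}$$

*Proof.* Let $t=(C_1+3)\log(np)$ and $\varepsilon=\sqrt{t/n}/\lambda$. By F1, $\varepsilon\le C\sqrt\delta/A$. It therefore suffices to prove the bounds with $C\varepsilon$ in place of $\theta$.

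Fix $I$ and $j$. Write $\nu=D_I-\bar D_I$, $U=U_{Ij}$ and $r=5U/\mu_I$, noting that $r$ is deterministic. Contraction and bounded differences give, except with probability $e^{-t}$,

$$\sup_{\|v\|_1\le r}|\nu(\beta_j+v)-\nu(\beta_j)|\le5K_Xr\sqrt{2|I|t/n}\le C\varepsilon U.$$

For $i\in T_l$, the $i$th summand of $nD_I(\beta_j)$ is at most $|X_i^\top(\beta_j-\beta_l)|\le2K_XM_*s$ in absolute value. By (3), its second moment is at most $\|\beta_j-\beta_l\|_\Sigma^2\le Cs\,\mathcal E_l(\beta_j)$. Since $s\lambda^2\le CU$, Bernstein's inequality gives, except with probability $2e^{-t}$,

$$|\nu(\beta_j)|\le C\big(\sqrt{sUt/n}+st/n\big)\le C\varepsilon U.$$

Each entry in (A2) is a sum of bounded centred terms; the score is centred because $\beta_j$ minimizes $\mathcal E_j$. Bounded differences controls each entry except with probability $2e^{-t}$. The total failure probability is at most $(3n^3+2n^2p^2+2np)e^{-t}\le7(np)^{-C_1}$. ∎

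From now on we work on this event.

**Lemma 2.** *For every admitted interval $I$ and every $j$,*

$$\bar D_I(\hat\beta_I)+\mu_I\|\hat\beta_I-\beta_j\|_1\le4U_{Ij}, \tag{A3}$$

$$\tfrac12\bar D_I(\hat\beta_I)-a\le D_I(\hat\beta_I)\le5U_{Ij}. \tag{A4}$$

*Proof.* Write $\mu=\mu_I$ and $U=U_{Ij}$. We first show that, for every $\beta$,

$$\mu\{2\|\beta_j\|_1-2\|\beta\|_1+\|\beta-\beta_j\|_1\}\le\bar D_I(\beta)+U. \tag{A5}$$

Let $x_0=3s\lambda/(C_0\phi_*^2\sqrt{|I|})$. By F4, $x_0>R/4$ is possible only in the unrestricted search. In that event the left side of (A5) is at most $3\mu B\le a$. So assume $x_0\le R/4$. We claim that, for every $l$,

$$\mu\{3\|(\beta-\beta_l)_S\|_1-\|\beta_{S^c}\|_1\}\le|I|\,\mathcal E_l(\beta)+a/2. \tag{A6}$$

Put $x=\|(\beta-\beta_l)_S\|_1$. Since $3\mu x_0\le a/2$, we may suppose $x>x_0$ and $\|\beta_{S^c}\|_1\le3x$. Then (3) and Assumption D give

$$|I|\,\mathcal E_l(\beta)\ge|I|C_0\phi_*^2\,x\min(x,R/4)/s\ge|I|C_0\phi_*^2\,xx_0/s=3\mu x,$$

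which proves (A6). Add (A6) at $\beta$ to (A6) at $\beta_j$, apply the triangle inequality, and average over $l$ with weights $|I\cap T_l|/|I|$. The result is

$$\mu\{3\|(\beta-\beta_j)_S\|_1-\|\beta_{S^c}\|_1\}\le\bar D_I(\beta)+U.$$

This implies (A5), because $\beta_j$ vanishes off $S$.

Now let $\beta$ lie in the ball of (A1) and satisfy $F_I(\beta)\le F_I(\beta_j)$. Applying (A1) at both points gives

$$\bar D_I(\beta)\le\tfrac32U+\mu(\|\beta_j\|_1-\|\beta\|_1).$$

Doubling this and using (A5) yields $\bar D_I(\beta)+\mu\|\beta-\beta_j\|_1\le4U$. Thus the convex set $\{F_I\le F_I(\beta_j)\}$ contains the centre of the ball and misses its boundary, so it lies inside the ball. This proves that $\hat\beta_I$ exists and satisfies (A3). With (A1), it also gives the upper bound in (A4).

For the lower bound, choose $j$ to minimize $\mathcal E_j(\hat\beta_I)$. Assumption H gives $\mathcal E_l(\beta_j)\le2Q\,\mathcal E_l(\hat\beta_I)$ for all $l$. Hence $U_{Ij}\le2Q\bar D_I(\hat\beta_I)+a$, and (A1) completes the proof. ∎

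### Proof of Theorem 1

**Step 1: the number and the individual locations.** For $0\le j\le\tilde k+1$, let $t_j$ be a point of $\hat\tau$ nearest to $\tilde\tau_j$, where $\hat\tau$ includes 0 and 1. With $\kappa_0=\kappa_{\tilde k+1}=0$, set

$$d_j=|t_j-\tilde\tau_j|,\qquad e_j=\frac{\kappa_j\min(d_j,\delta/2)}{2Q}.$$

Call $j$ *missed* if $d_j\ge\delta/2$. By F3, a missed index has $e_j\ge4\gamma$. Along the indices that are not missed, $t_j$ is strictly increasing.

Call $j$ an *anchor* if $e_j\le12a$. Both $0$ and $\tilde k+1$ are anchors. An anchor is not missed, and it satisfies $\kappa_jd_j\le24Qa$.

Take consecutive anchors $q<q'$. Let $N$ be the number of estimated segments in $(t_q,t_{q'}]$, and put $N'=q'-q$ and $E=\sum_{q<j<q'}e_j$.

For $q<j<q'$, consider the open window of radius $\min(d_j,\delta/2)$ about $\tilde\tau_j$. These windows are disjoint, and each lies in one of the $N$ segments, say $I$. Assumption H gives $\mathcal E_j(\hat\beta_I)+\mathcal E_{j+1}(\hat\beta_I)\ge\kappa_j/Q$, so the window contributes at least $2e_j$ to $\bar D_I(\hat\beta_I)$. By (A4), the $N$ segments contribute at least $E+N(\gamma-a)$ to the centred criterion.

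Replace them by the $N'$ segments with endpoints

$$t_q,\ \tilde\tau_{q+1},\ \dots,\ \tilde\tau_{q'-1},\ t_{q'}.$$

These are admitted, since $d_q+d_{q'}\le48Qa/\kappa\le c^*\sqrt\delta\lambda$ by F4. They differ from true segments only at the two outer ends. By (A4), they contribute at most $N'(\gamma+5a)+5(\kappa_qd_q+\kappa_{q'}d_{q'})$. The optimality of $\hat\tau$ now gives

$$E+(N-N')(\gamma-a)\le6aN'+240Qa\le E/2+246Qa.$$

The last inequality holds because each of the $N'-1$ interior indices has $e_j>12a$.

Let $b$ count the missed indices between $q$ and $q'$. Let $z$ count the estimated points in $(t_q,t_{q'})$ other than the $t_j$ with $j$ not missed. Then $N-N'=z-b$ and $b\gamma\le E/4$, so

$$E/4+z(\gamma-a)\le246Qa.$$

Since $\gamma\ge500Qa$, this forces $z=b=0$ and $e_j\le984Qa$ for $q<j<q'$. The argument applies to every pair of consecutive anchors. Therefore $\hat k=\tilde k$, $\hat\tau_j=t_j$, and

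$$\kappa_jd_j\le2000Q^2a\quad\text{for all }j. \tag{A7}$$

This proves (i) and the second bound in (ii). By F3, it also gives $d_j\le\delta/4$.

**Step 2: the coefficients.** Fix $j$. For the rest of the proof write $I=\hat I_j$, $T=T_j$ and $h=|I\triangle T|=d_{j-1}+d_j\le\delta/2$.

By (A7), $U_{Ij}\le4001Q^2a$. By (A1) and (A3), the $j$th summand in (iii) is at most $9U_{Ij}\le d_*s\lambda^2$. This proves (iii). So far, F4 has been needed only with $\sqrt\delta$ in place of $\delta$.

We record some bounds for the remaining steps. Put $\varrho=a/(\lambda\sqrt\delta)$, so that $\varrho\le Cc\sqrt\delta\min(\kappa,1)$ by F4. For $J\in\{I,T\}$ and $v\in\{\hat\beta_I-\beta_j,\hat\beta_T-\beta_j\}$,

$$\mu_J\|v\|_1\le Ca,\qquad\|v\|_1\le C\varrho,\qquad\|v\|_J^2\le Ca. \tag{A8}$$

The first two follow from (A3), since $|I|$, $|T|$ and $|I\cap T|$ are comparable. For small $c$, we then have $\|v\|_1\le\min(1,R)$, and the fitted predictors lie in the range covered by G1. Assumption C and (A3) give $|J|\|v\|_\Sigma^2\le Ca$. The third bound follows because $\|v\|_J^2\le|J|\|v\|_\Sigma^2+\mu_J\|v\|_1^2$ by (A2).

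**Step 3: the sum of the location errors.** For bounded $\tilde k$, summing (A7) already proves (ii). To cover all $\tilde k\ge1$, we show that the Lasso biases on $I$ and $T$ nearly cancel.

Let $v=\hat\beta_T-\beta_j$ and $w=\hat\beta_I-\hat\beta_T$. By Taylor's formula,

$$L_T(\hat\beta_I)-L_T(\hat\beta_T)=\nabla L_T(\hat\beta_T)^\top w+\tfrac12w^\top\Psi w,$$

where $\Psi\succeq0$ is the Hessian of $L_T$ at an intermediate point. The function $F_I-F_T$ is Lipschitz in $\|\cdot\|_1$ with constant $K_Xh+\lambda h/\sqrt\delta\le Ch$. The first-order condition for $\hat\beta_T$, followed by the optimality of $\hat\beta_I$, gives

$$\tfrac12w^\top\Psi w\le F_T(\hat\beta_I)-F_T(\hat\beta_T)\le Ch\|w\|_1\le C\varrho h.$$

By G1 and (A8),

$$\big|\nabla L_T(\hat\beta_T)^\top w-\nabla L_T(\beta_j)^\top w-v^\top\Psi w\big|\le C\varrho\|v\|_T\|w\|_T\le C\sqrt\delta\,a.$$

Here $|\nabla L_T(\beta_j)^\top w|\le C\sqrt\delta\,a$ by (A2) and (A8). The Cauchy–Schwarz inequality gives

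$$|v^\top\Psi w|\le C\sqrt{a\varrho h}\le C\big(\sqrt\delta\,a+\varrho h/\sqrt\delta\big)\le C\big(\sqrt\delta\,a+c\kappa h\big).$$

Hence $L_T(\hat\beta_I)-L_T(\hat\beta_T)\ge-C(\sqrt\delta\,a+c\kappa h)$.

The function $D_I-D_T$ is $K_Xh$-Lipschitz. By (A1), its value at $\beta_j$ is at least $\bar D_I(\beta_j)-C\sqrt\delta\,a$. Evaluating it at $\hat\beta_I$ and adding the previous bound, we obtain

$$D_I(\hat\beta_I)-D_T(\hat\beta_T)\ge\bar D_I(\beta_j)-C\big(\sqrt\delta\,a+c\kappa h\big).$$

Sum over the at most $1/\delta$ segments. The left sides sum to at most zero, because $\hat\tau$ is optimal and $\hat k=\tilde k$. Assumption H gives $\min\{\mathcal E_j(\beta_{j+1}),\mathcal E_{j+1}(\beta_j)\}\ge\kappa/Q$, so the terms $\bar D_{\hat I_j}(\beta_j)$ sum to at least $(\kappa/Q)\|\hat\tau-\tilde\tau\|_1$. The values of $h$ sum to $2\|\hat\tau-\tilde\tau\|_1$. For small $c$, we conclude that

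$$\|\hat\tau-\tilde\tau\|_1\le\frac{Ca}{\kappa\sqrt\delta}\le Cc\sqrt\delta\,\lambda\le c^*\sqrt\delta\,\lambda.$$

**Step 4: the limiting distribution.** Conditions F1 and G6 imply $s\lambda/\delta\to0$. By (4) and (A7), $h\le Ca$. Thus $h/\delta\to0$, $\varrho\to0$ and $|I|/|T|\to1$.

Let $v=\hat\beta_I-\beta_j$. By G1, G3 and $|\dot\rho|\le1$,

$$\vartheta^\top\nabla L_I(\hat\beta_I)=\vartheta^\top\nabla L_T(\beta_j)+\vartheta^\top\nabla^2L_I(\hat\beta_I)v+O_P(\|v\|_I^2+h).$$

Using G2 and (A8), we get

$$\sqrt{n|I|}\,(\tilde\beta_{j,\ell}-\beta_{j,\ell})=-\sqrt{|T|/|I|}\;\sigma Z+O_P\big(\sqrt n\,\lambda_*a/\lambda+\sqrt n\,a/\sqrt\delta\big).$$

The remainder is $o_P(1)$ by G6.

The summands of $\hat\sigma^2$ are uniformly $O_P(1)$. Replacing $\hat\beta_I$ by $\beta_j$ changes their average by $O_P(\varrho)$, and then replacing $I$ by $T$ changes it by $O_P(h/\delta)$. By G3 and G4, the resulting average is $\sigma^2+O_P(s\lambda)$. Since $1/\sigma=O_P(1)$, it follows that $\hat\sigma/\sigma\to1$ in probability. This proves (iv). ∎

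### Assumption H for Likelihood Losses

Suppose $\rho$ is the negative log-likelihood of the model and $|X_i^\top(\beta_j-\beta_l)|\le\Delta$ for all $j,l$. For densities $f,f'$, let $\mathsf h^2=\int(\sqrt f-\sqrt{f'})^2$. Birgé & Massart (1998) give

$$\mathsf h^2\le\mathrm{KL}(f\,\|\,f')\le(2+\log\|f/f'\|_\infty)\,\mathsf h^2.$$

Conditionally on $X_i$, the excess risks are Kullback–Leibler divergences. By Assumption A, the log-likelihood ratios between true parameters are at most $\Delta$. The triangle inequality for $\mathsf h$ therefore gives Assumption H with $Q=4+2\Delta$.

For logistic regression, take $v=t\beta_j$ in Assumption C and let $t\to0$. With $u=X_1^\top\beta_j$,

$$C_0\|\beta_j\|_\Sigma^2\le\tfrac12\,\mathbb E\{u^2/(2+2\cosh u)\}\le\tfrac12.$$

If $\tilde k\ge1$, Assumptions D and E then give $s\le2/(C_0\phi_*^2m_*^2)$. Since $B\le M_*s$ and we may take $\Delta=2K_XB$, both $Q$ and $\omega$ are bounded in terms of the constants in A–E. If $\tilde k=0$, Assumption H is trivial.

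### Counterexamples to the Printed Statement

All three examples concern conclusion (i), which does not involve the de-biasing matrix. We take $\delta=1/4$, and any change occurs at $1/2$.

**Example 1** (probability)**.** Consider logistic regression with $p=n$ independent random signs as covariates. Take $\lambda\asymp\sqrt{\log(n)/n}$ and $\gamma=n^{-1/2}$. Under $\mathbb P_0$ the coefficient is always $\mathbf e_1$, and under $\mathbb P_1$ it changes to $-\mathbf e_1$. Since $d\mathbb P_1/d\mathbb P_0\ge e^{-n}$, every estimator of $\tilde k$ errs with probability at least $e^{-n}/2$ under one of the two laws. This eventually exceeds $7\exp(-C_1n^2/\log p)$.

**Example 2** (penalty)**.** With the same design, let the coefficient change from $10\mathbf e_1$ to $-10\mathbf e_1$. Then $m_*=20$ and $\phi_*=s=1$, so the printed Assumption F permits $\gamma=1$ for large $n$. The logistic loss is nonnegative, and comparison with $\beta=0$ shows that the unsplit fit has loss at most $\log2<1$. Hence $\hat k=0$ for every sample.

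**Example 3** (general losses)**.** Take the identity link and $\rho(u,y)=\psi(y-u)$. Here $\psi$ is smooth, even, convex, 1-Lipschitz and affine on $[1,\infty)$, with $\psi(0)=0<\psi''(0)$. Fix $\Gamma\ge2$. Let $\xi,\xi',\xi''$ be random signs and let $W,W'$ be Bernoulli variables with means $1/2$ and $\Gamma^{-2}$, all independent. With $\beta_1=0$ and $\beta_2=\mathbf e_1$, set

$$X=(\xi,\ \xi W/\Gamma+\xi'W')^\top,\qquad Y=X^\top\beta_j+4\Gamma\xi''\mathbf 1\{W=2-j\}\quad\text{on }T_j.$$

For $\|v\|_1\le1$, both $\mathcal E_j(\beta_j+v)$ and $\|v\|_\Sigma^2$ are comparable to $v_1^2+v_2^2/\Gamma^2$. So A–E hold with constants free of $\Gamma$.

At $\beta=\Gamma\mathbf e_2$, the noisy observations contribute no excess risk, and the others are fitted exactly unless $W'=1$. Thus $\mathcal E_j(\Gamma\mathbf e_2)\le1/\Gamma$ for both $j$.

With $\lambda=n^{-1/4}$, the unsplit fit has centred loss at most $1/\Gamma+o_P(1)$. Every admitted segment has centred loss at least $-o_P(1)$, uniformly. This follows from (A1) and (A3), which do not use Assumption H and hold here for arbitrarily small fixed $\theta$. For any fixed $\gamma>0$, choosing $\Gamma>1/\gamma$ therefore gives $\mathbb P(\hat k=0)\to1$, although $\tilde k=1$.
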